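# VALUE FUNCTIONS OF REGULAR DC PROGRAMS AND QUASIDIFFERENTIABLE LIFTINGS OF LIPSCHITZ PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which functions of $m$ parameters, ranging over a cube, are optimal values of regular DC programs in $n$ variables. Regular means that the feasible sets are nonempty and uniformly bounded and that a condition of Mangasarian-Fromovitz type holds at every feasible point. The value functions are exactly the Lipschitz functions if and only if $n\ge 2m+1$. For $1<s<2$, they include all functions with Hölder gradient of order $s-1$ if $s>4m/(2m+n)$, and they do not if $s<4m/(2m+n)$. For $C^k$ data, $k\ge2$, the threshold is $n=km+2$, whatever $s$ is. As an application, every locally Lipschitz, directionally differentiable program with inequality constraints on $\mathbb R^d$, $d\ge2$, becomes quasidifferentiable at a given feasible point after $2d-1$ variables are added. Its directional Kuhn-Tucker condition is then equivalent to an inclusion between quasidifferentials.

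*Mathematics Subject Classification.* Primary: 90C31; Secondary: 90C26, 49J52, 26B25.

*Key words and phrases.* Quasidifferentiable functions, DC programs, value functions, regularity, directional Kuhn-Tucker condition.

## 1. Introduction

A function is quasidifferentiable at a point, in the sense of Demyanov and Rubinov [5], if its directional derivative there is a difference of two sublinear functions. The derivative is then encoded by two convex compact sets, and optimality conditions become inclusions between such sets (see [6], [7]). The basic examples are the DC functions, that is, the differences of two finite convex functions. Quasidifferentiability survives sums and finite maxima and minima. However, many Lipschitz, directionally differentiable functions lack it, and these have been treated by other devices (see [1], [4]).

Dinh and Tuan [6] studied a Kuhn-Tucker condition whose multipliers depend on the direction, and proved it necessary for regular quasidifferentiable programs. The condition makes sense for every directionally differentiable program, whereas its geometric counterpart requires quasidifferentials. This suggests two questions. How special are quasidifferentiable programs among Lipschitz ones? And how much of the structure of a regular program passes to its optimal value?

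Our purpose is to show that both answers depend on the number of variables. Let the parameters range over a cube in $\mathbb R^m$, and let regularity be understood as in Definition 2.1. We prove the following.

(A) The value functions of regular DC programs in $n$ variables are exactly the Lipschitz functions if and only if $n\ge 2m+1$.

(B) For $n<2m$ the critical order of smoothness is $4m/(2m+n)$. Every function of higher Hölder smoothness is such a value function, and for each lower order some function is not. We do not decide the critical order itself.

(C) Regular programs with $C^k$ data, $k\ge2$, produce all Lipschitz functions if and only if $n\ge km+2$. Restricting to a Hölder class of order below two does not lower this number.

(D) For $d\ge2$, every positively homogeneous Lipschitz function on $\mathbb R^d$ is obtained by minimizing a difference of sublinear functions over $2d-1$ additional variables, and this number is optimal. Hence the directional Kuhn-Tucker condition of any locally Lipschitz, directionally differentiable program with inequality constraints can be written in terms of quasidifferentials.

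Gauvin and Dubeau [9] proved that the value function of a regular smooth program is Lipschitz; recent estimates of subgradients of value functions are in [3], [10]. Statements (A) and (C) are converses of the Lipschitz property. The use of Cantor sets with large images goes back to Whitney [16] and Kaufman [11], and the Morse-Sard theorem for DC functions was studied in [13]. Statement (B) needs a further idea, in which only some binary digits of the parameter are stored in the variables. To our knowledge, (A)–(D) are new.

Section 2 reduces regular DC programs to minimization over a ball and gives a coding lemma. Section 3 proves (A), (B) and (C), and Section 4 proves (D).

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. Cubes are closed, nondegenerate and parallel to the axes. Throughout, $n,m\ge1$ and $U=[0,1]^m$. For real functions $f,g_1,\dots,g_l$ on $\mathbb R^n\times\mathbb R^m$, the parametric problem $(\mathrm P_u)$ is

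$$\min_{x} f(x,u) \tag{1.1}$$

subject to

$$g_i(x,u)\le0,\quad i=1,\dots,l. \tag{1.2}$$

Its feasible set is denoted by $S(u)$, and $I(x,u)=\{i\mid g_i(x,u)=0\}$. Its optimal value, as a function of $u$, is the *value function*.

The data will be either DC or of class $C^k$, $k\ge2$. In the first case we fix convex functions $g_i^1,g_i^2$ with $g_i=g_i^1-g_i^2$ and put $D_i(x,u)=\partial_xg_i^1(x,u)-\partial_xg_i^2(x,u)$. In the second case $D_i(x,u)=\{\nabla_xg_i(x,u)\}$.

## 2. Value functions of regular programs

**Definition 2.1.** Problem $(\mathrm P_u)$ is *regular* on a cube $V\subset\mathbb R^m$ if the sets $S(u)$, $u\in V$, are nonempty and lie in one ball, and if for all $u\in V$, $x\in S(u)$ there is $r\in\mathbb R^n$ with

$$\langle r,\xi\rangle<0\quad\text{for all }\xi\in D_i(x,u),\ i\in I(x,u). \tag{2.1}$$

For DC data, (2.1) is the condition (RC) of [6, Lemma 3.1] for the quasidifferentials $[\partial_xg_i^1,-\partial_xg_i^2]$. For smooth data it is the Mangasarian-Fromovitz condition.

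**Definition 2.2.** $\mathcal V_n(V)$ is the set of value functions on $V$ of DC programs in $n$ variables that are regular on $V$. The number of constraints is arbitrary.

**Definition 2.3.** $\Lambda^1$ is the space of Lipschitz functions on $U$. For $1<s<2$, $\Lambda^s$ is the space of $C^1$ functions on $U$ whose gradient is Hölder of order $s-1$. These spaces carry their usual Banach norms. The closure of the polynomials in $\Lambda^s$ is denoted by $E^s$.

We begin with the standard exact penalty argument.

**Lemma 2.1.** *Let $(\mathrm P_u)$ be regular on $V$, with value function $\varphi$, and let $B$ be a closed ball containing all $S(u)$, $u\in V$. Put $g^+=\max(0,g_1,\dots,g_l)$. Then, for some $c>0$,*

$$\varphi(u)=\min_{x\in B}\,[f(x,u)+c\,g^+(x,u)],\quad u\in V. \tag{2.2}$$

*Proof.* Since $f$ is Lipschitz on $B\times V$, it suffices to find $\kappa$ with $\operatorname{dist}(x,S(u))\le\kappa g^+(x,u)$ on $B\times V$. By compactness we may work near one point $(\bar x,\bar u)$. If $g^+(\bar x,\bar u)>0$, the estimate holds because the distance is at most the diameter of $B$.

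Otherwise take $r$ from (2.1). The maps $D_i$ are upper semicontinuous with compact values. Hence, for some $\varepsilon>0$ and on some neighborhood of $(\bar x,\bar u)$, the functions $g_i$, $i\in I(\bar x,\bar u)$, have derivative at most $-\varepsilon$ in the direction $(r,0)$, and the other $g_i$ are negative. So $x+\varepsilon^{-1}g^+(x,u)\,r\in S(u)$ for $(x,u)$ close to $(\bar x,\bar u)$. □

**Theorem 2.1.** *A function $\varphi$ belongs to $\mathcal V_n(V)$ if and only if there are finite convex functions $G,H$ on $\mathbb R^{n+m}$ and a closed ball $B\subset\mathbb R^n$ such that*

$$\varphi(u)=\min_{x\in B}\,[G(x,u)-H(x,u)],\quad u\in V. \tag{2.3}$$

*One may take $B$ to be the unit ball and $G,H$ to be Lipschitz on $\mathbb R^{n+m}$. In particular, every $\varphi\in\mathcal V_n(V)$ is Lipschitz.*

*Proof.* Sums and finite maxima of DC functions are DC, so (2.2) has the form (2.3). An affine change of $x$ makes $B$ the unit ball. Replacing each of $G,H$ by the supremum of its supporting affine functions at points of $B\times V$ makes it Lipschitz and does not change it on $B\times V$. Conversely, the single constraint $|x|^2-1\le0$ is regular. □

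**Remark 2.1.** Without regularity the question is trivial. The squared distance to any nonempty closed set is DC (see [14]). Hence every continuous $\varphi$ on $U$ is the value function of the problem of minimizing $x\in\mathbb R$ subject to $\operatorname{dist}^2((u,x),\operatorname{graph}\varphi)\le0$.

Let $\Sigma$ be the set of sequences $\sigma=(\sigma_1,\sigma_2,\dots)$ with $\sigma_\nu\in\{0,1\}^m$. For each $a\in U$ we fix one binary expansion

$$a=\sum_{\nu\ge1}2^{-\nu}d_\nu(a),\qquad d(a)\in\Sigma,$$

and call the vectors $d_\nu(a)$ the *digits* of $a$.

**Lemma 2.2.** *If $0<\theta<2^{-m/n}$, there is a bounded map $\chi:\Sigma\to\mathbb R^n$ such that $|\chi(\sigma)-\chi(\sigma')|\ge\theta^\nu$ whenever $\sigma_\nu\ne\sigma'_\nu$.*

*Proof.* Write $\sigma$ as one sequence of bits and cut it into words $e_1,e_2,\dots\in\{0,1\}^n$. Put $\rho=\theta^{n/m}<1/2$ and $\chi(\sigma)=C\sum_j\rho^je_j$. If $\sigma_\nu\ne\sigma_\nu'$, the first $j$ with $e_j\neq e_j'$ satisfies $j\le\nu m/n+1$. Looking at a coordinate in which these two words differ, we get

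$$|\chi(\sigma)-\chi(\sigma')|\ge C\rho^j\,\frac{1-2\rho}{1-\rho}\ge C\theta^\nu\,\frac{\rho(1-2\rho)}{1-\rho}.$$

It remains to take $C$ large. □

**Corollary 2.1.** *If $n\ge2m+1$, there is a bounded family $(x_a)_{a\in U}$ in $\mathbb R^n$ with $|x_a-x_b|^2\ge|a-b|$ for all $a,b\in U$.*

*Proof.* Take $\theta=2^{-1/2}$. If the digits of $a$ and $b$ first differ at position $\nu$, then $\|a-b\|\le2^{1-\nu}\le2|\chi(d(a))-\chi(d(b))|^2$. Let $x_a$ be a fixed large multiple of $\chi(d(a))$. □

## 3. Necessary and sufficient numbers of variables

In this section we use the periodic function

$$\psi(u)=\sum_{i=1}^m(1-\cos2\pi u_i).$$

### 3.1. Necessary conditions

**Theorem 3.1.** *Let $1\le s<2$. Suppose that $s<4m/(2m+n)$, or that $s=1$ and $n=2m$. Then the functions $\varphi\in E^s$ with $\varphi|_V\in\mathcal V_n(V)$ for at least one cube $V\subset U$ form a set of first category in $E^s$.*

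The proof combines category with counting, as is customary in the theory of superpositions (see [15]). For the case $n=2m$ we use a lemma of Sard type. It is known in greater generality (see [2]), and we include a direct proof.

**Lemma 3.1.** *Let $Y\subset\mathbb R^{2m}$ be compact and let $Z:Y\to\mathbb R^m$ satisfy $\|Z(y)-Z(y')\|\le|y-y'|^2$. Then $Z(Y)$ has measure zero.*

*Proof of Lemma 3.1.* The part of $Y$ in a cube of side $\tau$ is mapped into a cube of volume $(2m)^m\tau^{2m}$. So $Z$ maps null sets to null sets.

Fix an integer $j\ge1$ and let $y\in Y$ be a density point of $Y$. For small $\tau$, every point of the closed ball $W$ with center $y$ and radius $\tau$ is within $\tau/j$ of $Y$. Each $y'\in Y\cap W$ can therefore be reached from $y$ by $j$ steps through points of $Y$, each of length at most $3\tau/j$. Hence $\|Z(y')-Z(y)\|\le9\tau^2/j$, and

$$\operatorname{vol}Z(Y\cap W)\le C_m\,j^{-m}\operatorname{vol}W.$$

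By Vitali's theorem, countably many disjoint balls of this kind, of radii at most one, cover almost all of $Y$. Thus $\operatorname{vol}Z(Y)\le Cj^{-m}$, with $C$ independent of $j$. □

*Proof of Theorem 3.1.* It is enough to treat one cube $V$, since every cube contains a cube with rational vertices. Let $B$ be the unit ball. For an integer $N\ge1$, let $\mathcal M_N$ be the set of $\varphi\in E^s$ satisfying (2.3) with convex $N$-Lipschitz $G,H$. Normalizing by $H(0)=0$ and using the Arzelà-Ascoli theorem, we see that $\mathcal M_N$ is closed. By Theorem 2.1 it remains to show that $\mathcal M_N$ has empty interior.

Suppose that it contains a ball of $E^s$, which we may center at a polynomial $\varphi_0$. The functions

$$\varphi_\rho(u)=\rho^s\psi(u/\rho),\qquad0<\rho\le1,$$

form a bounded subset of $E^s$, because their gradients are $O(\rho^{s-1})$ and their Hessians are $O(\rho^{s-2})$. So $\varphi_0+\varepsilon\varphi_\rho\in\mathcal M_N$ for a fixed $\varepsilon>0$ and all $\rho$. On $V$, the polynomial $\varphi_0$ is a difference of Lipschitz convex functions. After enlarging $N$, we therefore have $\varphi_\rho\in\mathcal M_N$ for all $\rho$.

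Fix a small $\rho$ and the corresponding $G,H$. For $a\in V\cap\rho\mathbb Z^m$ we have $\varphi_\rho(a)=0$. Choose $z_a=(x_a,a)\in B\times V$ with $G(z_a)=H(z_a)$, and choose $\zeta_a=(\xi_a,\eta_a)\in\partial H(z_a)$. The convex function

$$R_a(z)=G(z)-G(z_a)-\langle\zeta_a,z-z_a\rangle$$

vanishes at $z_a$. For $z=(x,u)\in B\times V$ it satisfies $R_a(z)\ge G(z)-H(z)\ge\varphi_\rho(u)$.

Let $b\ne a$ be another point of $V\cap\rho\mathbb Z^m$. The segment $[z_a,z_b]$ contains a point $(x,u)$ with $\|u-a\|=\rho/2$, and there $\varphi_\rho(u)\ge2\rho^s$. By convexity, $R_a(z_b)\ge4\rho^{s-1}\|a-b\|$. Adding the same inequality with $a,b$ interchanged gives

$$8\rho^{s-1}\|a-b\|\le\langle\xi_a-\xi_b,x_a-x_b\rangle+\langle\eta_a-\eta_b,a-b\rangle. \tag{3.1}$$

Following Minty [12], put $y_a=x_a+\xi_a$. Then $|y_a|\le N+1$, and the first term on the right of (3.1) is at most $|y_a-y_b|^2/4$.

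Below, $c$ and $C$ are positive constants independent of $\rho$. Divide $[-N,N]^m$ into at most $C\rho^{-m(s-1)}$ cubes of side at most $4\rho^{s-1}/m$. One of them contains $\eta_a$ for all $a$ in a set $A_\rho\subset V\cap\rho\mathbb Z^m$ with

$$\#A_\rho\ge c\,\rho^{-m(2-s)}. \tag{3.2}$$

For $a,b\in A_\rho$, inequality (3.1) yields

$$|y_a-y_b|^2\ge16\rho^{s-1}\|a-b\|. \tag{3.3}$$

The points $y_a$, $a\in A_\rho$, thus have mutual distances at least $4\rho^{s/2}$, so $\#A_\rho\le C\rho^{-ns/2}$. Comparing with (3.2) as $\rho\to0$, we get $ns\ge2m(2-s)$, that is, $s\ge4m/(2m+n)$. This settles the first case.

Now let $s=1$ and $n=2m$. Along a sequence $\rho\to0$, the sets $\{(y_a,a)\mid a\in A_\rho\}$ converge in the Hausdorff metric to a compact set. By (3.3), the limit is the graph of a map $Z:Y\to\mathbb R^m$ as in Lemma 3.1. Every open neighborhood of $Z(Y)$ eventually contains the cubes of side $\rho$ centered at the points of $A_\rho$. By (3.2), their union has volume at least $c$. Hence $\operatorname{vol}Z(Y)\ge c$, contrary to Lemma 3.1. □

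### 3.2. Sufficient conditions

**Theorem 3.2.** *Let $1\le s<2$ and $s>4m/(2m+n)$. There are a finite convex function $G$ on $\mathbb R^{n+m}$ and a bounded family $(x_u)_{u\in U}$ in $\mathbb R^n$ with the following property. For every $\varphi\in\Lambda^s$ there are $K>0$ and a finite convex function $H$ such that*

$$\varphi(u)=\min_{x\in\mathbb R^n}\,[KG(x,u)-H(x,u)],\quad u\in U,$$

*and the minimum is attained at $x_u$. In particular, $\Lambda^s\subset\mathcal V_n(U)$.*

The main step is the following substitute for Corollary 2.1.

**Lemma 3.2.** *Under the assumptions of Theorem 3.2, there are a bounded family $(x_a)_{a\in U}$ in $\mathbb R^n$ and affine functions $\ell_a$, $a\in U$, on $\mathbb R^m$ with uniformly bounded coefficients, such that*

$$|x_a-x_b|^2+\ell_b(b)-\ell_a(b)\ge|a-b|^s,\quad a,b\in U. \tag{3.4}$$

*Proof of Lemma 3.2.* By rescaling $x_a$ and $\ell_a$, it suffices to bound the left side of (3.4) below by a fixed positive multiple of $\|a-b\|^s$. If $n\ge2m+1$, use Corollary 2.1 and $\ell_a=0$. So let $n\le2m$, which forces $s>1$.

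We cut the digits into blocks. The leading digits of a block will be recorded by the slope of $\ell_a$, and the trailing digits by $x_a$. The two groups overlap in $q$ places, where $q$ is a fixed integer with $2^q\ge12m+2$.

*Choice of the blocks.* Take a large integer $N$ and put $M=\lfloor(s-1)N\rfloor$ and $p=N-M+q$. Since $2m(2-s)<ns$, we can arrange that

$$q\le M<N,\qquad 2mp<n(M+N).$$

Set

$$\omega=2^{-M},\qquad t=2^{-M-N},\qquad\theta=t^{1/(2p)}.$$

Then $t\ge2^{-sN}$ and $\theta<2^{-m/n}\le2^{-1/2}$. Block $k\ge0$ consists of the positions $kN+i$, $1\le i\le N$. Its last $p$ positions, those with $i>M-q$, are called *stored*.

*The points.* Apply the map $\chi$ of Lemma 2.2 to the sequence of stored digits of $a$, and call the result $y_a$. A stored position $kN+i$ has number $(k+1)p-(N-i)$ in this sequence. If the digits of $a$ and $b$ differ there, then

$$|y_a-y_b|^2\ge t^{k+1}\theta^{-2(N-i)}\ge t^k\omega\,2^{-i}. \tag{3.5}$$

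Put $x_a=(2^{q+3}m+1)^{1/2}\,y_a$.

*The affine functions.* Define the following points of $U$:

$$a^k=\sum_{i\ge1}2^{-i}d_{kN+i}(a),\qquad \bar a^k=\sum_{i=1}^M2^{-i}d_{kN+i}(a)+\frac\omega2(1,\dots,1).$$

Thus $\|a^k-\bar a^k\|\le\omega/2$. Put $\ell_a=\sum_{k\ge0}\ell_{a,k}$, where

$$\ell_{a,k}(u)=t^k\big(|a^k|^2-|a^k-\bar a^k|^2\big)+2\omega^k\langle\bar a^k,u-a\rangle.$$

As $t,\omega\le1/2$, the series converges and the coefficients of $\ell_a$ are bounded uniformly in $a$.

*The estimate.* Fix $a\ne b$ and write $\delta_j=\ell_{b,j}(b)-\ell_{a,j}(b)$. For every $j$,

$$|\delta_j|\le2mt^j+2m\omega^j\|a-b\|. \tag{3.6}$$

If the first $jN$ digits of $a$ and $b$ agree, then $\omega^j(b-a)=t^j(b^j-a^j)$, and substitution gives

$$\delta_j=t^j\big(|b^j-\bar a^j|^2-|b^j-\bar b^j|^2\big). \tag{3.7}$$

Let $k$ be the first block in which the digits differ. Put $e=\bar b^k-\bar a^k\in\omega\mathbb Z^m$ and $\Delta=\|b^k-a^k\|$, so that $\Delta\le\|e\|+\omega$. By (3.7), $\delta_j=0$ for $j<k$, and

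$$\delta_k\ge t^k\sum_{\nu=1}^m|e_\nu|\,(|e_\nu|-\omega)\ge t^k\|e\|\,(\|e\|-\omega)\ge0. \tag{3.8}$$

By (3.6),

$$\sum_{j>k}|\delta_j|\le4m\,t^k\omega\,(2^{-N}+\Delta). \tag{3.9}$$

We claim that the left side of (3.4) is at least $t^{k+1}$.

(α) Let $\|e\|\ge2^q\omega$. Then (3.8) gives $\delta_k\ge(12m+1)t^k\omega\|e\|$, while the sum (3.9) is at most $12m\,t^k\omega\|e\|$. Hence $\sum_j\delta_j\ge t^k\omega\|e\|\ge t^{k+1}$.

(β) Let $\|e\|<2^q\omega$. Then the digits differ at a stored position $kN+i$ with $\Delta\le2^{q-i}$. Indeed, if $e=0$, the first differing position has $i>M$, and $\Delta\le2^{1-i}$. If $e\ne0$, some coordinate of the integer vector $e/\omega$ is not divisible by $2^q$. So the digits differ for some $i$ with $M-q<i\le M$, and $\Delta\le2^q\omega\le2^{q-i}$.

For this $i$, the sum (3.9) is at most $2^{q+3}m\,t^k\omega2^{-i}$. Now (3.5) and (3.8) give

$$|x_a-x_b|^2+\sum_j\delta_j\ge t^k\omega2^{-i}\ge t^{k+1}.$$

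This proves the claim. Finally, $\|a-b\|\le2^{-kN}$, so $t^{k+1}\ge t\,\|a-b\|^s$. □

*Proof of Theorem 3.2.* With the data of Lemma 3.2, put

$$L_a(x,u)=2\langle x_a,x\rangle-|x_a|^2+\ell_a(u),\qquad G(x,u)=\sup_{a\in U}\,[L_a(x,u)+|u-a|^s].$$

The function $G$ is finite and convex. The left side of (3.4) equals $L_b(x_b,b)-L_a(x_b,b)$. Therefore

$$G(x_b,b)=L_b(x_b,b),\quad b\in U. \tag{3.10}$$

Given $\varphi\in\Lambda^s$, let $w_a=0$ if $s=1$ and $w_a=\nabla\varphi(a)$ otherwise. For some $K>0$,

$$\varphi(u)\le\varphi(a)+\langle w_a,u-a\rangle+K|u-a|^s,\quad a,u\in U. \tag{3.11}$$

Define the finite convex function

$$H(x,u)=\sup_{a\in U}\,[KL_a(x,u)-\varphi(a)-\langle w_a,u-a\rangle].$$

By (3.11), $H(x,u)\le KG(x,u)-\varphi(u)$ for all $x\in\mathbb R^n$ and $u\in U$. At $x=x_u$ the opposite inequality follows from the term $a=u$ and (3.10). The last assertion follows from Theorem 2.1, since the family $(x_u)$ is bounded. □

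Theorems 2.1, 3.1 and 3.2 give (B), as well as the following statement.

**Corollary 3.1.** *$\mathcal V_n(U)$ is the space of all Lipschitz functions on $U$ if and only if $n\ge2m+1$.*

**Remark 3.1.** With one parameter, one variable suffices for all of $\Lambda^s$ when $s>4/3$, but not when $s<4/3$. Two variables suffice when $s>1$, and three are needed for all Lipschitz functions. The case $s=4m/(2m+n)$ with $n<2m$ is left open.

### 3.3. Programs with smooth data

For smooth programs the trade-off between $s$ and $n$ disappears.

**Theorem 3.3.** *Let $k\ge2$ be an integer and $1\le s<2$. Every function in $\Lambda^s$ is the value function of a program in $n$ variables which has $C^k$ data and is regular on $U$ if and only if $n\ge km+2$.*

*Proof.* (*Necessity*) We use the following case of [8, Theorem 3.4.3]. A $C^k$ map from a $C^k$ submanifold of dimension at most $km$ into $\mathbb R^m$ sends the set where its differential vanishes to a null set.

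Let $n\le km+1$, and let $\varphi$ be the value function of a regular $C^k$ program. For $u\in\operatorname{int}U$ choose a solution $x$, put $z=(x,u)$, and let $T_z\subset\mathbb R^{n+m}$ be the orthogonal complement of the gradients $\nabla g_i(z)$, $i\in I(z)$.

Suppose that $T_z\subset\mathbb R^n\times\{0\}$. Then $I(z)\ne\emptyset$, and $(r,0)\notin T_z$ for the vector $r$ of (2.1). So $\dim T_z\le n-1\le km$. Choose $J\subset I(z)$ indexing a basis of the span of the active gradients. The points at which the $g_i$, $i\in J$, vanish and have independent gradients form a $C^k$ manifold, whose tangent space at $z$ is $T_z$. The projection of this manifold to $\mathbb R^m$ has zero differential at $z$. As there are finitely many sets $J$, this situation occurs only for a null set of $u$.

For any other $u$ there is $(r,h)\in T_z$ with $\|h\|=1$. Then $g^+(z\pm\tau(r,h))=O(\tau^2)$. Apply (2.2) with a ball containing the feasible sets in its interior. Since $f$ is $C^2$, we obtain

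$$\limsup_{\tau\to0}\frac{\varphi(u+\tau h)+\varphi(u-\tau h)-2\varphi(u)}{\tau^2}<+\infty. \tag{3.12}$$

Now put $\rho_j=2^{-j!}$ and

$$\varphi^*(u)=\sum_{j\ge1}j!\,\rho_j^2\,\psi(u/\rho_j). \tag{3.13}$$

The $j$-th term has norm $O(j!\,\rho_j^{2-s})$ in $\Lambda^s$, so $\varphi^*\in\Lambda^s$ for all $1\le s<2$. Let $W_j$ be the set of $u\in U$ within $\rho_j/16$ of $\rho_j\mathbb Z^m$ in the maximum norm. Its volume is $8^{-m}$. Hence the points lying in infinitely many $W_j$ form a set of positive measure.

Let $u\in W_j$, $\|h\|=1$ and $\tau=\rho_j/16$. Within distance $1/8$ of $\mathbb Z^m$ in the maximum norm, the Hessian of $\psi$ dominates the identity. So the second difference of the $j$-th term of (3.13) is at least $j!\,\tau^2$. The earlier terms contribute $O(\tau^2\sum_{i<j}i!)=o(j!\,\tau^2)$. The later terms contribute $O(\sum_{i>j}i!\,\rho_i^2)=o(\tau^2)$.

Thus, on a set of positive measure, $\varphi^*$ violates (3.12) for every $h$ with $\|h\|=1$. Consequently $\varphi\ne\varphi^*$.

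(*Sufficiency*) Let $n\ge km+2$, and let $\varphi$ be $K$-Lipschitz for the maximum norm. In the manner of [11], we construct a bounded $C^k$ map $(Z,\Phi):\mathbb R^{n-1}\to U\times\mathbb R$ whose image lies in the epigraph of $\varphi$ and contains its graph.

Choose $\theta$ with $2^{-1/k}<\theta<2^{-m/(n-1)}$, and take $\chi:\Sigma\to\mathbb R^{n-1}$ from Lemma 2.2. For a word $w=(w_1,\dots,w_j)$ of digits, let $Y_w$ be the image under $\chi$ of the sequences beginning with $w$, and let $w'$ be $w$ without its last digit. The sets $Y_w$ of level $j$ have mutual distances at least $\theta^j$.

By mollification there are smooth functions $\beta_w$ with values in $[0,1]$, equal to $1$ within distance $\theta^{j+1}/3$ of $Y_w$, vanishing beyond distance $\theta^j/3$, and with $C^k$ norm $O(\theta^{-jk})$. Functions of the same level have disjoint supports, and for $j\ge2$ we have $\beta_{w'}=1$ on the support of $\beta_w$. Put

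$$a_w=\sum_{i\le j}2^{-i}w_i,\qquad P_w=\big(a_w,\ \varphi(a_w)+K2^{-j}\big),$$

$$(Z,\Phi)=P_\emptyset+\sum_{w\neq\emptyset}\beta_w\,(P_w-P_{w'}).$$

The sum of the terms of level $j$ has $C^k$ norm $O((2\theta^k)^{-j})$, so the series converges in $C^k$.

Each partial sum takes its values on the segments $[P_{w'},P_w]$. These lie in the epigraph of $\varphi$, because $\|a_w-a_{w'}\|\le2^{-j}$. Hence $\Phi\ge\varphi\circ Z$. At the point $\chi(d(a))$ the series telescopes to $(a,\varphi(a))$.

Take $R>\sup|\chi|$ and $T>\sup\Phi+K$. Consider the problem of minimizing $\tau$ over $(y,\tau)\in\mathbb R^{n-1}\times\mathbb R$ subject to

$$\Phi(y)\pm K(u_i-Z_i(y))\le\tau\quad(i=1,\dots,m),\qquad\tau\le T,\qquad|y|^2\le R^2.$$

For $u\in U$ its feasible sets are nonempty and uniformly bounded, and its value is

$$\min_{|y|\le R}\,[\Phi(y)+K\|u-Z(y)\|]=\varphi(u).$$

The constraint $\tau\le T$ is never active together with one of the first $2m$ constraints. So (2.1) holds with $r=(-y,-1)$ if $\tau=T$, and with $r=(-y,C)$, $C$ large, otherwise. □

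**Example 3.1.** The function $\varphi^*$ in (3.13) belongs to $\Lambda^s$ for every $s<2$. By Theorem 3.2, it is the value function of a regular DC program in a single variable. By the preceding proof, it is not the value function of a regular $C^\infty$ program in any number of variables.

**Remark 3.2.** The construction also applies to the perturbation functions of duality theory. Let $\varphi$ be Lipschitz on $U$ and nonincreasing in each coordinate. With the $C^k$ map $(Z,\Phi)$ on $\mathbb R^{km+1}$ built above,

$$\varphi(u)=\min\{\Phi(y)\mid Z_i(y)\le u_i,\ i=1,\dots,m\},\quad u\in U.$$

Indeed, $\Phi(y)\ge\varphi(Z(y))\ge\varphi(u)$ for feasible $y$, with equality at $y=\chi(d(u))$. This program is not claimed to be regular.

## 4. Quasidifferentiable liftings

### 4.1. Lifting of directional derivatives

If a function on $\mathbb R^d$ is Lipschitz near a point and directionally differentiable there, its directional derivative is positively homogeneous and Lipschitz.

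**Definition 4.1.** Let $h:\mathbb R^d\to\mathbb R$ be positively homogeneous. A pair $[A,C]$ of nonempty convex compact subsets of $\mathbb R^n\times\mathbb R^d$ is a *lifting of $h$ with $n$ additional variables* if the function

$$\Phi(z)=\max_{\xi\in A}\langle z,\xi\rangle+\min_{\xi\in C}\langle z,\xi\rangle \tag{4.1}$$

satisfies $h(r)=\min_{y\in\mathbb R^n}\Phi(y,r)$ for all $r\in\mathbb R^d$.

A lifting of a directional derivative with no additional variables is a quasidifferential.

**Theorem 4.1.** *Let $d\ge2$.*

(i) *There are a convex compact set $A\subset\mathbb R^{2d-1}\times\mathbb R^d$, a number $R$, and a positively homogeneous map $\Gamma:\mathbb R^d\to\mathbb R^{2d-1}$ with $|\Gamma(r)|\le R|r|$, having the following property. Every positively homogeneous $K$-Lipschitz function on $\mathbb R^d$ has a lifting $[KA,C]$ for which the minimum is attained at $y=\Gamma(r)$.*

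(ii) *Some positively homogeneous Lipschitz function on $\mathbb R^d$ has no lifting with fewer than $2d-1$ additional variables.*

*Proof.* (i) Below, $a$ and $b$ range over the unit sphere of $\mathbb R^d$. Radial projection of the facets of $[-1,1]^d$ covers the sphere by $2d$ Lipschitz images of $[0,1]^{d-1}$. Assign each point to one facet and apply Corollary 2.1, with $m=d-1$, to each facet. Translate the $2d$ resulting bounded sets apart and dilate. This gives a bounded family $(y_a)$ in $\mathbb R^{2d-1}$ with

$$|y_a-y_b|^2\ge2|a-b|.$$

Let $R=\sup_a|y_a|$, $z_a=(y_a,a)$, and $\Gamma(\tau a)=\tau y_a$ for $\tau\ge0$. The linear forms

$$L_a(y,r)=2\langle y_a,y\rangle+(R^2-|y_a|^2)\langle a,r\rangle$$

satisfy

$$L_b(z_b)-L_a(z_b)=|y_a-y_b|^2+(R^2-|y_a|^2)(1-\langle a,b\rangle)\ge2|a-b|.$$

Hence the finite sublinear function

$$P(y,r)=\sup_a\,[L_a(y,r)+2\operatorname{dist}(r,\mathbb R_+a)]$$

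satisfies $P(z_b)=L_b(z_b)$. Let $A$ be the convex compact set with support function $P$.

Given a positively homogeneous $K$-Lipschitz function $h$, let $-C$ be the convex compact set with support function

$$Q(y,r)=\sup_a\,[KL_a(y,r)-h(a)\langle a,r\rangle].$$

The function $r\mapsto h(r)-h(a)\langle a,r\rangle$ is $2K$-Lipschitz and vanishes on $\mathbb R_+a$. So it is at most $2K\operatorname{dist}(r,\mathbb R_+a)$, and therefore $KP(y,r)-Q(y,r)\ge h(r)$. The term $a=b$ shows that equality holds at $z_b$. By homogeneity it holds at every point $(\Gamma(r),r)$.

(ii) Put $m=d-1$. By Theorem 3.1, there is a Lipschitz function $\varphi$ on $U$ with $\varphi|_V\notin\mathcal V_{2m}(V)$ for every cube $V\subset U$. Extend it to a Lipschitz function with compact support in $\mathbb R^m$. Set $h(w,\tau)=\tau\varphi(w/\tau)$ for $\tau>0$, and $h(w,\tau)=0$ for $\tau\le0$. This function is positively homogeneous and Lipschitz.

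Suppose that $h$ has a lifting with at most $2m$ additional variables. By adding idle variables we may assume that there are exactly $2m$. With $\Phi$ as in (4.1), the closed sets

$$\Big\{u\in U\ \Big|\ \min_{|y|\le j}\Phi(y,(u,1))=\varphi(u)\Big\},\quad j=1,2,\dots,$$

cover $U$. By Baire's theorem one of them contains a cube $V$. Theorem 2.1 then gives $\varphi|_V\in\mathcal V_{2m}(V)$, a contradiction. □

### 4.2. Directional Kuhn-Tucker condition for Lipschitz programs

Let $d\ge2$, and let (P) be the problem

$$\min g_0(x)\quad\text{subject to}\quad g_i(x)\le0,\ \ i=1,\dots,l,\quad x\in\mathbb R^d.$$

Let $x_0$ be feasible, and let $I$ be the set of indices of the constraints active at $x_0$. We assume only that $g_0,\dots,g_l$ are Lipschitz near $x_0$, with constant $K$, and directionally differentiable at $x_0$.

**Definition 4.2.** [6] The point $x_0$ is a *directional Kuhn-Tucker point* of (P) if to each $r\in\mathbb R^d$ there correspond numbers $\lambda_i(r)\ge0$, $i\in I$, with

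$$g_0'(x_0,r)+\sum_{i\in I}\lambda_i(r)\,g_i'(x_0,r)\ge0.$$

For $i=0,\dots,l$, let $[KA,C_i]$ be the lifting of $g_i'(x_0,\cdot)$ given by Theorem 4.1, and let $\Phi_i$ be its function (4.1). Put

$$\tilde g_i(y,x)=g_i(x)-g_i'(x_0,x-x_0)+\Phi_i(y,x-x_0).$$

Let $(\tilde{\mathrm P})$ be the problem on $\mathbb R^{2d-1}\times\mathbb R^d$ with the data $\tilde g_i$ in place of $g_i$.

**Theorem 4.2.** (i) *Each $\tilde g_i$ is quasidifferentiable at $(0,x_0)$, with quasidifferential $[KA,C_i]$.*

(ii) *Problems* (P) *and $(\tilde{\mathrm P})$ have the same optimal value. The point $x_0$ is a local (global) solution of* (P) *if and only if $(0,x_0)$ is a local (global) solution of $(\tilde{\mathrm P})$.*

(iii) *The following statements are equivalent:*

(a) *$x_0$ is a directional Kuhn-Tucker point of* (P);

(b) *$(0,x_0)$ is a directional Kuhn-Tucker point of $(\tilde{\mathrm P})$;*

(c) *for every choice of $w_i\in C_i$, $i\in I$,*

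$$-C_0\subset KA+\operatorname{cl}\sum_{i\in I}\operatorname{cone}\,(KA+w_i). \tag{4.2}$$

*Proof.* (i) We have $\tilde g_i(0,x_0)=g_i(x_0)$, and the directional derivative of $\tilde g_i$ at $(0,x_0)$ is $\Phi_i$.

(ii) We have $\tilde g_i(y,x)\ge g_i(x)$, with equality for all $i$ simultaneously at $y=\Gamma(x-x_0)$. Together with $|\Gamma(x-x_0)|\le R|x-x_0|$, this gives all the assertions.

(iii) If (a) holds, the multipliers $\lambda_i(r)$ serve for every direction $(y,r)$, since $\Phi_i(y,r)\ge g_i'(x_0,r)$. So (b) holds.

By [6, Theorem 2.1(ii)], every directional Kuhn-Tucker point of a quasidifferentiable program satisfies the generalized Kuhn-Tucker inclusion. For the quasidifferentials in (i), that inclusion is (4.2). Thus (b) implies (c).

Assume (c) and fix $r\in\mathbb R^d$. If $g_i'(x_0,r)>0$ for some $i\in I$, take this $\lambda_i(r)$ large and the others zero. Otherwise put $z=(\Gamma(r),r)$, and for $i\in I\cup\{0\}$ let $w_i$ minimize $\langle z,\cdot\rangle$ on $C_i$.

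For $i\in I$, the maximum of $\langle z,\cdot\rangle$ on $KA+w_i$ is $\Phi_i(z)=g_i'(x_0,r)\le0$. By (4.2), we can therefore write $-w_0=\xi+\zeta$ with $\xi\in KA$ and $\langle z,\zeta\rangle\le0$. Hence

$$g_0'(x_0,r)=\Phi_0(z)\ge\langle z,\xi+w_0\rangle\ge0,$$

and zero multipliers serve for this direction. This proves (a). □

**Remark 4.1.** Exhausters [4] describe a Lipschitz directional derivative by a family of convex sets in $\mathbb R^d$, which is infinite in general. Theorem 4.1 uses two convex sets in $\mathbb R^{3d-1}$, and up to scale the first of them is the same for all functions. The lifting preserves optimality and the directional Kuhn-Tucker condition. We do not claim that it preserves constraint qualifications, or that (4.2) is easier to verify than Definition 4.2.
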